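\documentclass[letterpaper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\EE}{\mathbb{E}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title{Data assimilation for the bulk--surface heat equation when the surface heat capacity is an unknown parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of the state at time $T_0$ of a heat equation with a Wentzell dynamic boundary condition from one interior observation, when both the initial datum and the surface heat capacity $\beta$ are unknown. The capacity is assumed to lie, between two positive bounds, in a given finite-dimensional space of piecewise continuous functions. For time-independent sources we prove that the final state is a globally Lipschitz function of the observation, with constant $Ce^{C/T_0}$ and with no a priori bound on the solutions. The same inequality determines $\beta$ unless the solution is stationary. For constant capacities, the estimate of the final state extends to any fixed square-integrable source, with a constant depending on the source. The proof combines two Carleman estimates whose weights have opposite slopes at the surface. We also show that, for observations away from the boundary, no bounded linear formula serves an interval of capacities, and that on a disk even H\"older stability fails if $\beta$ ranges over a $C^\infty$ neighborhood of a constant. The main inequality extends to the Allen--Cahn surface reaction for bounded surface states.
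\end{abstract}

\medskip
\noindent{\bf MSC Classifications (2020):} 35R30, 35K20, 93B07, 93B05.

\section{Introduction}

The final state of a heat flow depends in a Lipschitz way on a measurement made in an arbitrary open set $\omega$, even if nothing is known about the initial datum. Puel \cite{Puel} turned this fact into a data assimilation method based on null controls; see also \cite{GOP}. Ram\'irez-Ganga \cite{RG}, using the Carleman estimate of Maniar, Meyries and Schnaubelt \cite{MMS}, recently carried the method over to the bulk--surface system
\begin{equation}\label{eq:state}
\begin{cases}
\partial_t u-\Delta u=f & \text{in } (0,T_0)\times\Omega,\\
\beta\,\partial_t p+\partial_n u-\Delta_\Gamma p=f_\Gamma & \text{on } (0,T_0)\times\Gamma,\\
u|_\Gamma=p & \text{on } (0,T_0)\times\Gamma,
\end{cases}
\end{equation}
with state $U=(u,p)$, source $F=(f,f_\Gamma)$ and observation $h=u|_{(0,T_0)\times\omega}$. In these works the controls are computed from the equations, so the model has to be known exactly.

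For \eqref{eq:state} this is a real restriction, because $\beta$ is the heat capacity of a layer that the sensors do not reach. One could discard the boundary condition and rely on unique continuation, but this gives only conditional H\"older estimates, away from the boundary (see \cite{BO}). We therefore ask: \emph{is the final state still a Lipschitz function of the observation when $\beta$ is unknown too?}

Let $U_1,U_2$ be solutions with the same source and with capacities $\beta_1,\beta_2$. The usual observability inequality, applied to $U_1-U_2$, leaves the unmeasured term $(\beta_1-\beta_2)\partial_tp_2$ on its right-hand side. We show that the observation controls the model error as well:
\begin{equation}\label{eq:main}
\|U_1(T_0)-U_2(T_0)\|+\|\beta_1-\beta_2\|_{L^\infty(\Gamma)}\,\|\partial_tU_2(T_0)\|
\leq Ce^{C/T_0}\,\|h_1-h_2\|_{L^2((0,T_0)\times\omega)},
\end{equation}
where $\|\cdot\|$ is the norm of $L^2(\Omega)\times L^2(\Gamma)$. In what follows, capacities lie between two fixed positive bounds. Our results are these.
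\begin{enumerate}
\item A \emph{stability theorem} (Theorem~\ref{thm:main}). Inequality \eqref{eq:main} holds for all initial data and all time-independent sources, provided $\beta_1-\beta_2$ belongs to a fixed finite-dimensional space of piecewise continuous functions. It gives an error bound for a Tikhonov scheme in which $\beta$ is fitted to the data (Corollary~\ref{cor:pen}).

\item An extension to \emph{time-dependent sources} (Theorem~\ref{thm:source}). For constant capacities, as in \cite{RG}, the final state is Lipschitz stable for every fixed $F\in L^2$, with a constant depending on $F$.

\item \emph{Simultaneous null controllability} (Proposition~\ref{prop:simult}). If two capacities have a nonzero, piecewise continuous difference, one interior control steers both adjoint systems to zero exactly when the two data have the same total heat.

\item Two \emph{obstructions}, for $\omega\Subset\Omega$. No bounded linear reconstruction is valid for infinitely many constant capacities (Proposition~\ref{prop:nolinear}). On a disk, no H\"older estimate holds for capacities in a $C^\infty$ neighborhood of a constant (Proposition~\ref{prop:disk}).

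\item A \emph{semilinear version} of \eqref{eq:main} for bounded surface states (Theorem~\ref{thm:semi}).
\end{enumerate}

Lipschitz stability for parabolic coefficients is usually proved by the Bukhgeim--Klibanov method \cite{IY}. For dynamic boundary conditions, Ait Ben Hassi, Chorfi and Maniar \cite{ACM} recover potentials in this way. That method needs a positivity assumption and a snapshot of the solution in all of $\Omega$, which is exactly what data assimilation tries to find. For unknown initial data and no snapshot there are uniqueness theorems, in one dimension \cite{SM} or under structural assumptions \cite{passive}. Lipschitz stability for finitely many boundary parameters is known when the input is prescribed \cite{Sincich,Bourgeois}. Here the initial datum is an infinite-dimensional unknown subject to no bound. We know of no earlier estimate of the form \eqref{eq:main}, even for constant capacities.

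We derive \eqref{eq:main} from an observability inequality for two bulk--surface equations that are coupled only on $\Gamma$, only one of them being observed (Theorem~\ref{thm:pair}). For couplings located in the bulk and away from $\omega$, such inequalities can fail or require a minimal time \cite{AKBGT}. The closest positive result that we know is due to Burq and Moyano \cite{BM}, who control the Dirichlet and Neumann heat equations simultaneously by doubling the domain. Their reflection is specific to that pair of conditions, whereas we need constants that stay bounded as the two conditions merge. We keep their picture of two copies of $\Omega$ glued along $\Gamma$. As in Carleman estimates across interfaces \cite{LRR}, we use a weight that is much steeper on the observed side. The other borrowed ideas are the weights of Fursikov and Imanuvilov \cite{FI}, the addition of convexity to a weight where a stronger bound is needed \cite{KT}, the testing of the coupling against the unobserved component \cite{deT}, and Miller's form \cite{Miller} of the Lebeau--Robbiano iteration \cite{LR}. The main new step is Proposition~\ref{prop:minus}, a weighted Bernstein-type inequality for the surface state.

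\section{Problem formulation and main results}

\subsection{The continuous problem and functional setting}

Let $\Omega\subset\R^d$, $d\geq2$, be a bounded connected open set with smooth boundary $\Gamma$ and outward normal $n$. Let $\omega\subset\Omega$ be open and nonempty. All functions are real-valued. We fix $0<\beta_-<\beta_+$ and set
\[
\mathcal B:=\{\beta\in L^\infty(\Gamma):\ \beta_-\leq\beta\leq\beta_+\}.
\]
We work in $\HH:=L^2(\Omega)\times L^2(\Gamma)$, with its usual norm $\|\cdot\|$. Each $\beta\in\mathcal B$ defines an equivalent inner product
\[
\bigl((u,p),(u',p')\bigr)_\beta:=\int_\Omega uu'\,dx+\int_\Gamma\beta pp'\,dS,
\]
with norm $\|\cdot\|_\beta$. For a time interval $I$ let
\[
\HH^2:=\{(u,p)\in H^2(\Omega)\times H^2(\Gamma):\ u|_\Gamma=p\},\qquad
\EE(I):=H^1(I;\HH)\cap L^2(I;\HH^2).
\]
Elements $U,V,W$ of these two spaces are identified with their bulk components $u,v,w$. We write
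\[
P:=\partial_t-\Delta,\qquad L_\beta:=\beta\,\partial_t-\Delta_\Gamma,\qquad B_\beta u:=L_\beta(u|_\Gamma)+\partial_nu .
\]

Let $A_\beta(u,p):=(-\Delta u,\ \beta^{-1}(\partial_nu-\Delta_\Gamma p))$, with domain $\HH^2$. By \cite[Proposition~2.1]{MMS}, $A_1$ is self-adjoint in $\HH$, and
\[
(A_1U,U)_1=\int_\Omega|\nabla u|^2\,dx+\int_\Gamma|\nabla_\Gamma p|^2\,dS.
\]
Since $A_\beta=\operatorname{diag}(1,\beta^{-1})A_1$, the operator $A_\beta$ is self-adjoint and nonnegative for $(\cdot,\cdot)_\beta$. Its resolvent is compact and its kernel is spanned by $\mathbf 1=(1,1)$. Comparison with $A_1$ gives, uniformly in $\beta\in\mathcal B$,
\begin{equation}\label{eq:poincare}
\|U\|_{\HH^2}\leq C\|A_\beta U\|\qquad\text{if }(U,\mathbf 1)_\beta=0 .
\end{equation}
Expanding $\int_I\|\partial_tU+A_\beta U\|_\beta^2\,dt$ gives
\begin{equation}\label{eq:maxreg}
\|U\|_{\EE(I)}\leq C\bigl(\|Pu\|_{L^2(I\times\Omega)}+\|B_\beta u\|_{L^2(I\times\Gamma)}+\|U\|_{L^2(I;\HH)}\bigr)
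\end{equation}
for every $U\in\EE(I)$ that vanishes at the left end of $I$. Here $C$ is independent of $I$ and of $\beta\in\mathcal B$.

A \emph{solution} of \eqref{eq:state}, for $F\in L^2(0,T_0;\HH)$, is a mild solution in $C([0,T_0];\HH)$. By self-adjointness it belongs to $\EE(t,T_0)$ for all $t>0$, and to $\EE(0,T_0)$ if $U(0)\in\HH^2$. With a view to Section~\ref{sec:semi}, we allow in the auxiliary results a surface potential $b(t,x)$ with $|b|\leq b_+$. If $Pu=0$ and $(B_\beta+b)u=g$, the energy inequality gives
\begin{equation}\label{eq:energy}
\|U(t')\|\leq C\bigl(\|U(t)\|+\|g\|_{L^2((t,t')\times\Gamma)}\bigr),\qquad 0\leq t'-t\leq1 .
\end{equation}
Unless stated otherwise, the positive constants $c,C$ depend only on $\Omega,\omega,\beta_\pm,b_+$.

\paragraph{The data assimilation problem.} We call a function in $L^\infty(\Gamma)$ \emph{piecewise continuous} if it has a representative that is continuous on an open subset of $\Gamma$ of full measure. Let $\mathcal P$ be a finite-dimensional space of such functions. Examples are the constants, and the piecewise polynomials of bounded degree on a fixed mesh of $\Gamma$. The source $F$ and the observation $h$ are given. The initial datum $U(0)\in\HH$ and the capacity $\beta\in\mathcal B\cap\mathcal P$ are unknown. We want to recover $U(T_0)$ and, when possible, $\beta$.

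\subsection{Two Carleman estimates}

In this subsection and the next we assume $\omega\Subset\Omega$. This is no loss, since shrinking $\omega$ strengthens the final inequality. Let $Q=\R\times\Omega$, $Q_\omega=\R\times\omega$ and $\Sigma=\R\times\Gamma$, and let $\|\cdot\|_Q$, $\|\cdot\|_{Q_\omega}$, $\|\cdot\|_\Sigma$ be the $L^2$ norms on these sets. Let $\EE_c$ consist of the elements of $\EE(\R)$ with compact support in time.

Fix a nonempty open set $\omega_0\Subset\omega$. There is $\eta\in C^\infty(\overline\Omega)$ with $\eta>0$ in $\Omega$, $\eta=0$ on $\Gamma$ and $\nabla\eta\neq0$ on $\overline\Omega\setminus\omega_0$; see \cite{FI} or \cite[Lemma~2.68]{Coron}. Set
\[
\psi_\pm:=e^{\pm\lambda\eta}-1,\qquad k_\pm:=\lambda^2e^{\pm\lambda\eta}|\nabla\eta|^2 .
\]
Thus $\psi_-<0<\psi_+$ in $\Omega$, and both functions vanish on $\Gamma$. We have $\nabla^2\psi_\pm=e^{\pm\lambda\eta}(\lambda^2\nabla\eta\otimes\nabla\eta\pm\lambda\nabla^2\eta)$. Hence we can fix $\lambda\geq3$ so large that, for $(\psi,k)=(\psi_\pm,k_\pm)$ and $\xi\in\R^d$,
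\begin{equation}\label{eq:convex}
2\nabla^2\psi(\xi,\xi)+k|\xi|^2\geq c|\xi|^2,\qquad
2\nabla^2\psi(\nabla\psi,\nabla\psi)-k|\nabla\psi|^2\geq c
\qquad\text{on }\overline\Omega\setminus\omega_0 .
\end{equation}

To $s\psi_\pm$ we add a slowly varying weight. Let $0<\varepsilon<1\leq s$. A smooth function $\vartheta(t,x)=\vartheta_0(t)+\vartheta_1(x)$ on $\overline Q$ is \emph{$s$-admissible} if
\[
|\vartheta_0'|\leq\varepsilon s^2,\qquad|\vartheta_0''|\leq\varepsilon s^3,\qquad|\nabla^j\vartheta_1|\leq\varepsilon s\quad(j=1,2,3).
\]
It is then $s'$-admissible for all $s'\geq s$. The number $\varepsilon$ is fixed in the proof of Proposition~\ref{prop:plus}. Until then, constants do not depend on it.

We begin with an inequality that uses no boundary condition. The bounded term $\zeta$ in the weight gains one power of $s$ in a boundary layer of width $1/s$.

\begin{lemma}\label{lem:bulk}
Let $(\psi,k,\zeta)$ be either $(\psi_+,k_+,0)$ or $(\psi_-,k_-,\varepsilon e^{-s\eta})$. Let $\varepsilon$ be small enough, $s$ large enough and $\vartheta$ $s$-admissible. For $u\in\EE_c$ set $\phi=s\psi+\vartheta+\zeta$ and $z=e^\phi u$. Then
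\begin{equation}\label{eq:bulk}
c\int_Q(s^3+s^4\zeta)z^2+\int_\Sigma\mathcal I\leq C\bigl(\|e^\phi Pu\|_Q^2+s^3\|z\|_{Q_\omega}^2\bigr),
\end{equation}
where, with $m:=|\nabla\phi|^2+\partial_t\phi$,
\begin{equation}\label{eq:I}
\mathcal I:=-\partial_n\phi\,\bigl((\partial_nz)^2+mz^2-|\nabla_\Gamma z|^2\bigr)
-\partial_nz\,\bigl(\partial_tz+2\nabla_\Gamma\phi\cdot\nabla_\Gamma z+(\Delta\phi+sk)z\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Smooth functions are dense in $\EE$ (see the proof of \cite[Lemma~3.2]{MMS}), so we may take $u$ smooth. We have $e^\phi Pu=P_1z+P_2z$ with
\[
P_1z=-\Delta z-mz,\qquad P_2z=\partial_tz+2\nabla\phi\cdot\nabla z+(\Delta\phi)z .
\]
Since $\nabla\partial_t\phi=0$, integration by parts gives
\begin{align*}
(-\Delta z,P_2z)_Q&=\int_Q\bigl(2\nabla^2\phi(\nabla z,\nabla z)+z\nabla\Delta\phi\cdot\nabla z\bigr)
+\int_\Sigma\bigl(\partial_n\phi\,|\nabla z|^2-\partial_nz\,P_2z\bigr),\\
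(-mz,P_2z)_Q&=\int_Q\bigl(2\nabla^2\phi(\nabla\phi,\nabla\phi)+\tfrac12\partial_t^2\phi\bigr)z^2-\int_\Sigma m\,\partial_n\phi\,z^2,\\
(P_1z,skz)_Q&=s\int_Q\bigl(k|\nabla z|^2-kmz^2+z\nabla k\cdot\nabla z\bigr)-s\int_\Sigma kz\,\partial_nz .
\end{align*}
The three boundary integrands add up to $\mathcal I$. Let $\mathcal J$ be the sum of the three bulk integrands. Then
\begin{equation}\label{eq:upper}
\int_Q\mathcal J+\int_\Sigma\mathcal I=(P_1z,\ e^\phi Pu+skz-P_1z)_Q\leq\tfrac12\|e^\phi Pu\|_Q^2+Cs^2\|z\|_Q^2 .
\end{equation}

By admissibility and $0\leq\zeta\leq\varepsilon$,
\begin{gather*}
\nabla\phi=s\nabla\psi+O(\varepsilon s),\qquad m=s^2|\nabla\psi|^2+O(\varepsilon s^2),\qquad\partial_t^2\phi=O(\varepsilon s^3),\\
\nabla^2\phi=s\nabla^2\psi+s^2\zeta\,\nabla\eta\otimes\nabla\eta+O(\varepsilon s),\qquad
\nabla\Delta\phi=-s^3\zeta|\nabla\eta|^2\nabla\eta+O(s+\varepsilon s^2).
\end{gather*}
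Put $\mathcal E=s|\nabla z|^2+s^3z^2$, $X=\nabla\eta\cdot\nabla z$ and $Y=s|\nabla\eta|^2z$. We obtain $\mathcal J=\mathcal J_0+\mathcal J_1+O((\varepsilon+s^{-1})\mathcal E)$, where
\begin{align*}
\mathcal J_0&=s\bigl(2\nabla^2\psi(\nabla z,\nabla z)+k|\nabla z|^2\bigr)+s^3\bigl(2\nabla^2\psi(\nabla\psi,\nabla\psi)-k|\nabla\psi|^2\bigr)z^2,\\
\mathcal J_1&=s^2\zeta\bigl(2X^2+2(\nabla\eta\cdot\nabla\phi)^2z^2-XY\bigr).
\end{align*}
By \eqref{eq:convex}, $\mathcal J_0\geq c\,\mathcal E-C\mathbf 1_{\omega_0}\mathcal E$.

The term $\mathcal J_1$ occurs only for $\psi=\psi_-$. Choose $\eta_0>0$ so that the collar $\{\eta<\eta_0\}$ does not meet $\omega_0$ and $\lambda e^{-\lambda\eta_0}\geq2$. In the collar, for small $\varepsilon$,
\[
-\nabla\eta\cdot\nabla\phi\geq2s|\nabla\eta|^2-\varepsilon s|\nabla\eta|\geq s|\nabla\eta|^2 .
\]
Hence $\mathcal J_1\geq s^2\zeta(2X^2+2Y^2-XY)\geq cs^4\zeta z^2$ there. Outside the collar $\zeta\leq e^{-s\eta_0}$, so $|\mathcal J_1|+s^4\zeta z^2\leq Cs^{-1}\mathcal E$. For small $\varepsilon$ and large $s$ we have therefore, in both cases,
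\[
\mathcal J\geq c(\mathcal E+s^4\zeta z^2)-C\mathbf 1_{\omega_0}\mathcal E .
\]
Finally, take $\chi_\omega\in C_c^\infty(\omega)$ equal to $1$ on $\omega_0$. Multiplying $P_1z+P_2z=e^\phi Pu$ by $s\chi_\omega^2z$ and integrating gives
\[
\int_{\R\times\omega_0}\mathcal E\leq C\bigl(\|e^\phi Pu\|_Q^2+s^3\|z\|_{Q_\omega}^2\bigr).
\]
Insert the last two bounds in \eqref{eq:upper} and absorb $Cs^2\|z\|_Q^2$.
\end{proof}

We also need two facts on the surface. Let $a,a'\in H^1(\R;L^2(\Gamma))\cap L^2(\R;H^2(\Gamma))$ have compact support in time, and set
\[
[a]_s:=\|\partial_ta\|_\Sigma+\|\Delta_\Gamma a\|_\Sigma+s^2\|a\|_\Sigma .
\]
Since $\|\nabla_\Gamma a\|_\Sigma^2\leq\|a\|_\Sigma\|\Delta_\Gamma a\|_\Sigma$, we have $s\|\nabla_\Gamma a\|_\Sigma\leq[a]_s$. For $s$-admissible $\vartheta$, the conjugated operator
\[
L_\beta^\vartheta a:=e^\vartheta L_\beta(e^{-\vartheta}a)
=L_\beta a+2\nabla_\Gamma\vartheta\cdot\nabla_\Gamma a+\bigl(\Delta_\Gamma\vartheta-|\nabla_\Gamma\vartheta|^2-\beta\,\partial_t\vartheta\bigr)a
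\]
thus satisfies $\|L_\beta^\vartheta a-L_\beta a\|_\Sigma\leq C\varepsilon[a]_s$. As $(\partial_ta,\Delta_\Gamma a)_\Sigma=0$, we also have
\[
\|\beta^{-1/2}L_\beta a\|_\Sigma^2=\|\beta^{1/2}\partial_ta\|_\Sigma^2+\|\beta^{-1/2}\Delta_\Gamma a\|_\Sigma^2 .
\]
For small $\varepsilon$ it follows that
\begin{equation}\label{eq:S1}
\|\partial_ta\|_\Sigma+\|\Delta_\Gamma a\|_\Sigma\leq C\bigl(\|L_\beta^\vartheta a\|_\Sigma+\varepsilon s^2\|a\|_\Sigma\bigr).
\end{equation}
Because $\beta$ does not depend on $t$, moving all derivatives onto $a'$ gives
\begin{equation}\label{eq:S2}
|(L_\beta^\vartheta a,a')_\Sigma|\leq C\|a\|_\Sigma\,[a']_s .
\end{equation}

The first Carleman estimate is a variant of \cite[Lemma~3.2]{MMS}. We need it for measurable $\beta$, for weights that vary along $\Gamma$, and with the full factor $s^2$ between the surface source and the trace.

\begin{proposition}[Weight increasing inwards]\label{prop:plus}
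There are $\varepsilon,s_0,C>0$ with the following property. Let $\beta\in\mathcal B$, $|b|\leq b_+$ and $s\geq s_0$, let $\vartheta$ be $s$-admissible, and set $\phi_+=s\psi_++\vartheta$. Then, for all $u\in\EE_c$,
\begin{multline}\label{eq:plus}
s^2\|e^{\phi_+}u\|_Q+s^2\|e^\vartheta u\|_\Sigma+s\|e^\vartheta\partial_nu\|_\Sigma\\
\leq C\bigl(s^{1/2}\|e^{\phi_+}Pu\|_Q+\|e^\vartheta(B_\beta+b)u\|_\Sigma+s^2\|e^{\phi_+}u\|_{Q_\omega}\bigr).
\end{multline}
\end{proposition}

\begin{proof}
The potential is absorbed for large $s$, so let $b=0$. On $\Sigma$ put $a=e^\vartheta u$ and $\nu=e^\vartheta\partial_nu$, so that
\begin{equation}\label{eq:bc}
L_\beta^\vartheta a+\nu=e^\vartheta B_\beta u .
\end{equation}
Let $G=\|e^\vartheta B_\beta u\|_\Sigma$, $N=s\|\nu\|_\Sigma+s^2\|a\|_\Sigma$ and $D=\|\partial_ta\|_\Sigma+\|\Delta_\Gamma a\|_\Sigma$. By \eqref{eq:S1} and \eqref{eq:bc},
\[
D\leq C\bigl(G+(\varepsilon+s^{-1})N\bigr).
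\]
We use Lemma~\ref{lem:bulk} with $\phi=\phi_+$. On $\Sigma$ we have $z=a$ and $\partial_nz=\nu+a\,\partial_n\phi$. Moreover $cs\leq-\partial_n\phi\leq Cs$, $m\geq cs^2$ and $|\Delta\phi|\leq Cs$ there. Young's inequality in \eqref{eq:I} gives, for large $s$,
\[
\mathcal I\geq c(s\nu^2+s^3a^2)-C\bigl(s|\nabla_\Gamma a|^2+s^{-1}(\partial_ta)^2\bigr).
\]
Since $s^2\|\nabla_\Gamma a\|_\Sigma^2\leq ND$, we get
\[
s\int_\Sigma\mathcal I\geq cN^2-CD^2\geq\bigl(c-C(\varepsilon+s^{-1})^2\bigr)N^2-CG^2 .
\]
Fix $\varepsilon$, and then $s_0$, so that Lemma~\ref{lem:bulk} and \eqref{eq:S1} apply and the coefficient of $N^2$ is at least $c/2$. Multiplying \eqref{eq:bulk} by $s$ yields \eqref{eq:plus}.
\end{proof}

For the weight $\psi_-$, the boundary terms of Lemma~\ref{lem:bulk} have the unfavorable sign and involve both Cauchy data. The next estimate bounds all of them by the trace alone. Its term on $\omega$ will be a small remainder, since $\psi_-<0$ on $\overline\omega$.

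\begin{proposition}[Weight decreasing inwards]\label{prop:minus}
Under the assumptions of Proposition~\ref{prop:plus}, set $\phi_-=s\psi_-+\vartheta$. Then, for all $u\in\EE_c$,
\begin{multline}\label{eq:minus}
s\|e^{\phi_-}u\|_Q+[e^\vartheta u|_\Sigma]_s+\|e^\vartheta\partial_nu\|_\Sigma\\
\leq C\bigl(s^2\|e^\vartheta u\|_\Sigma+\|e^{\phi_-}Pu\|_Q+\|e^\vartheta(B_\beta+b)u\|_\Sigma+s^{3/2}\|e^{\phi_-}u\|_{Q_\omega}\bigr).
\end{multline}
\end{proposition}

\begin{proof}
Again we may take $b=0$. Let $a,\nu$ be as in the previous proof, and let $M$ be the sum in parentheses in \eqref{eq:minus}.

\emph{Step 1: reduction to a bound for $\nu$.} By \eqref{eq:S1} and \eqref{eq:bc},
\begin{equation}\label{eq:m1}
[a]_s\leq C(\|\nu\|_\Sigma+M).
\end{equation}
Use Lemma~\ref{lem:bulk} with $\phi=\phi_-+\zeta$, noting that $1\leq e^\zeta\leq e$. On $\Sigma$ we have $z=e^\varepsilon a$, $\partial_nz=e^\varepsilon(\nu+a\,\partial_n\phi)$ and $|\Delta\phi|\leq Cs^2$. Hence
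\[
\int_\Sigma|\mathcal I|\leq C\bigl(s\|\nu\|_\Sigma^2+s^{-1}[a]_s^2\bigr).
\]
Let $\varphi=\phi_--s\eta/2$ and $y=e^\varphi u$. Then $\varepsilon y^2\leq\zeta z^2$, and $\varepsilon$ is now fixed. So \eqref{eq:bulk} and \eqref{eq:m1} give
\begin{equation}\label{eq:m2}
s^{3/2}\|e^{\phi_-}u\|_Q+s^2\|y\|_Q\leq Cs^{1/2}(\|\nu\|_\Sigma+M).
\end{equation}
By \eqref{eq:m1} and \eqref{eq:m2}, it remains to prove $\|\nu\|_\Sigma\leq CM$.

\emph{Step 2: regularity in the layer.} On $\Sigma$ we have $y=a$ and $\partial_ny=\nu+a\,\partial_n\varphi$. Since $|\nabla\varphi|+|\nabla^2\varphi|\leq Cs$ and $|\partial_t\varphi|\leq s^2$,
\[
|Py|\leq e^{\phi_-}|Pu|+C(s|\nabla y|+s^2|y|),\qquad
|B_\beta y|\leq e^\vartheta|B_\beta u|+C(s|\nabla_\Gamma a|+s^2|a|).
\]
Apply \eqref{eq:maxreg} to $y$. The gradient terms are absorbed by Young's inequality, because the formula for $(A_1U,U)_1$ gives
\[
\|\nabla y\|_Q^2+\|\nabla_\Gamma a\|_\Sigma^2\leq C\|y\|_{\EE(\R)}\bigl(\|y\|_Q+\|a\|_\Sigma\bigr).
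\]
Together with \eqref{eq:m2}, this yields
\begin{equation}\label{eq:m3}
\begin{split}
\mathcal Y&:=\|\partial_ty\|_Q+\|\nabla^2y\|_Q+s\|\nabla y\|_Q+s^2\|y\|_Q\\
&\phantom{:}\leq C\bigl(M+s^2\|y\|_Q\bigr)\leq Cs^{1/2}(\|\nu\|_\Sigma+M).
\end{split}
\end{equation}

\emph{Step 3: a smoothed normal derivative.} Let $\rho=\kappa/s$, where $\kappa\in(0,1)$ is smaller than the width of a tubular neighborhood of $\Gamma$. For $(t,x)\in\Sigma$ define
\[
\nu_\rho(t,x):=\frac1\rho\int_0^1(6-12r)\,y\bigl(t,x-\rho r\,n(x)\bigr)\,dr .
\]
We have $\int_0^1(6-12r)\,dr=0$ and $\int_0^1(6-12r)r\,dr=-1$. Taylor's formula therefore gives
\[
|\nu_\rho-\partial_ny|\leq C\rho\int_0^1\bigl|\nabla^2y\bigl(t,x-\rho r\,n(x)\bigr)\bigr|\,dr .
\]
For any $g\in L^2(Q)$, the function $\int_0^1|g(t,x-\rho r\,n(x))|\,dr$ has $L^2(\Sigma)$ norm at most $C\rho^{-1/2}\|g\|_Q$. We use this in the last inequality, and also after differentiating $\nu_\rho$ under the integral sign. With \eqref{eq:m3} we obtain
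\begin{align*}
\|\nu-\nu_\rho\|_\Sigma&\leq C\bigl(\rho^{1/2}\mathcal Y+s\|a\|_\Sigma\bigr)\leq C\kappa^{1/2}\|\nu\|_\Sigma+CM,\\
[\nu_\rho]_s&\leq C\rho^{-3/2}\mathcal Y\leq C\kappa^{-3/2}s^2(\|\nu\|_\Sigma+M),
\end{align*}
with $C$ independent of $\kappa$. By \eqref{eq:bc} and \eqref{eq:S2},
\[
|(\nu,\nu_\rho)_\Sigma|\leq\|e^\vartheta B_\beta u\|_\Sigma\|\nu_\rho\|_\Sigma+C\|a\|_\Sigma[\nu_\rho]_s\leq Cs^{-2}M\,[\nu_\rho]_s .
\]
Therefore
\[
\|\nu\|_\Sigma^2=(\nu,\nu-\nu_\rho)_\Sigma+(\nu,\nu_\rho)_\Sigma
\leq C\kappa^{1/2}\|\nu\|_\Sigma^2+C\kappa^{-3/2}M(\|\nu\|_\Sigma+M).
\]
Fixing $\kappa$ small gives $\|\nu\|_\Sigma\leq CM$.
\end{proof}

\subsection{Observability of a pair coupled through the surface}

Let $\gamma\subset\Gamma$ be relatively open and nonempty, and let $0<q_0\leq1$. In this subsection constants may also depend on $\gamma$ and $q_0$. We consider
\begin{equation}\label{eq:pair}
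\begin{cases}
Pw=0,\qquad Pv=0 & \text{in }(0,T)\times\Omega,\\
(B_{\beta_1}+b_1)w=q\,v,\qquad(B_{\beta_2}+b_2)v=0 & \text{on }(0,T)\times\Gamma,
\end{cases}
\end{equation}
under the assumptions
\begin{equation}\label{eq:q}
\beta_1,\beta_2\in\mathcal B,\qquad|b_1|,|b_2|\leq b_+,\qquad\|q\|_{L^\infty(\Gamma)}\leq1,\qquad q\geq q_0\ \text{ a.e.\ on }\gamma .
\end{equation}
No sign is imposed on $q$ outside $\gamma$. For a solution $W,V\in C([0,T];\HH)$ we set $\mathcal Z(t):=\|W(t)\|+\|V(t)\|$. By \eqref{eq:energy}, $\mathcal Z(t')\leq C\mathcal Z(t)$ for $0\leq t'-t\leq1$.

We first work on an interval $(0,\ell)$ with $0<\ell\leq1$, and write $J=(3\ell/8,5\ell/8)$. Fix smooth functions $\chi_0,\theta_0:\R\to[0,1]$ as follows. The function $\chi_0$ is supported in $(0,1)$ and equals $1$ on $[1/4,3/4]$. The function $\theta_0$ vanishes on $[3/8,5/8]$ and equals $1$ outside $(1/4,3/4)$. Put $\chi(t)=\chi_0(t/\ell)$. Then $|\chi'|\leq C/\ell$, and $\theta_0(t/\ell)=1$ on the support of $\chi'$.

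\begin{lemma}\label{lem:one}
Let $\omega'\Subset\Omega$ be open and nonempty. There is $C$, depending also on $\omega'$, with the following property. If $\beta\in\mathcal B$, $|b|\leq b_+$, and $U$ solves $Pu=0$, $(B_\beta+b)u=g$ on $(0,\ell)$, then for all $s\geq C/\ell$
\[
\|U(\ell)\|\leq e^{Cs}\bigl(\|u\|_{L^2((0,\ell)\times\omega')}+\|g\|_{L^2((0,\ell)\times\Gamma)}\bigr)+Ce^{-s}\|U(0)\| .
\]
\end{lemma}

\begin{proof}
Apply Proposition~\ref{prop:plus}, with $\omega'$ in place of $\omega$, to $\chi u$ and $\vartheta=-s(1+\max\psi_+)\theta_0(t/\ell)$. This weight is $s$-admissible for $s\geq C/\ell$. On the support of $\chi'$ we have $\phi_+\leq-s$ and $|\chi'|\leq Cs$. For $t\in J$ we have $\vartheta=0$ and $\phi_+\geq0$. Hence
\[
\|U\|_{L^2(J;\HH)}\leq e^{Cs}\bigl(\|u\|_{L^2((0,\ell)\times\omega')}+\|g\|_{L^2}\bigr)+Cs^{-1/2}e^{-s}\sup_{[0,\ell]}\|U\| .
\]
By \eqref{eq:energy}, $\sup\|U\|\leq C(\|U(0)\|+\|g\|_{L^2})$ and $\|U(\ell)\|\leq C(\ell^{-1/2}\|U\|_{L^2(J;\HH)}+\|g\|_{L^2})$. Since $\ell^{-1}\leq s$, the lemma follows.
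\end{proof}

The next lemma carries smallness from $w$ to $v$ across the surface. The idea is as follows. Up to small errors, Proposition~\ref{prop:minus} says that the weighted trace of $v$ has parabolic frequency $O(s)$. Proposition~\ref{prop:plus}, used with parameter $Ks$, says that the trace of $w$ is smaller than that of $v$ by a factor $(Ks)^{-2}$. For large $K$, such a trace is too small to balance the term $qv$ in the surface equation, unless $v$ is itself negligible.

\begin{lemma}\label{lem:cross}
There are a nonempty open set $\omega_1\Subset\Omega$ and constants $c,C$ such that, under \eqref{eq:q}, every solution of \eqref{eq:pair} on $(0,\ell)$ satisfies, for all $s\geq C/\ell$,
\[
\|v\|_{L^2(J\times\omega_1)}\leq e^{Cs}\|w\|_{L^2((0,\ell)\times\omega)}+Ce^{-cs}\mathcal Z(0).
\]
The set $\omega_1$ and the constants do not depend on $\ell$.
\end{lemma}

\begin{proof}
Pick $x_0\in\gamma$ and a smooth $\theta_1:\overline\Omega\to[0,1]$ that vanishes near $x_0$ and equals $1$ on $\Gamma\setminus\gamma$. Choose $c_0>0$ with $c_0|\nabla^j\theta_1|\leq\varepsilon$ for $j=1,2,3$, and let
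\[
c_1:=\tfrac12\min\bigl\{1,\ c_0,\ \min\nolimits_{\overline\omega}|\psi_-|\bigr\}>0 .
\]
Let $K\geq1$, to be fixed below. Until then $C$ is independent of $K$, while $C_K$ may depend on it. The weight
\[
\vartheta(t,x):=-Ks(1+\max\psi_+)\,\theta_0(t/\ell)-c_0s\,\theta_1(x)
\]
is nonpositive. For $s\geq C_K/\ell$ it is $s$-admissible, and hence $Ks$-admissible. On the support of $\chi'$ we have $Ks\psi_++\vartheta\leq-s$ and $|\chi'|\leq Cs$. Put
\[
a:=e^\vartheta\chi v|_\Sigma,\qquad
\mathcal R:=e^{C_Ks}\|w\|_{L^2((0,\ell)\times\omega)}+C_Ke^{-c_1s}\mathcal Z(0),
\]
with $C_K$ large enough for the bounds below.

We have $P(\chi w)=\chi'w$ and
\begin{equation}\label{eq:c0}
(B_{\beta_1}+b_1)(\chi w)=q\chi v+\beta_1\chi'w\qquad\text{on }\Sigma .
\end{equation}
Proposition~\ref{prop:plus}, applied to $\chi w$ with parameter $Ks$, gives
\begin{equation}\label{eq:c1}
K^2s^2\|e^\vartheta\chi w\|_\Sigma+Ks\|e^\vartheta\chi\,\partial_nw\|_\Sigma\leq C\|a\|_\Sigma+\mathcal R .
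\end{equation}
Next apply Proposition~\ref{prop:minus} to $\chi v$ with parameter $s$. The sources are $\chi'v$ and $\beta_2\chi'v$, and $s\psi_-+\vartheta\leq-2c_1s$ on $Q_\omega$. Hence
\begin{equation}\label{eq:c2}
s\|e^{s\psi_-+\vartheta}\chi v\|_Q+[a]_s\leq Cs^2\|a\|_\Sigma+\mathcal R .
\end{equation}

Multiply \eqref{eq:c0} by $e^\vartheta a$ and integrate over $\Sigma$. By \eqref{eq:S2} with parameter $s$, and then \eqref{eq:c1} and \eqref{eq:c2},
\begin{align*}
\int_\Sigma q\,a^2&\leq C\|e^\vartheta\chi w\|_\Sigma\,[a]_s+\|e^\vartheta\chi\,\partial_nw\|_\Sigma\|a\|_\Sigma+\mathcal R\|a\|_\Sigma\\
&\leq CK^{-1}(\|a\|_\Sigma+\mathcal R)^2+\mathcal R\|a\|_\Sigma .
\end{align*}
On $\R\times(\Gamma\setminus\gamma)$ we have $\vartheta\leq-c_0s$, so the $L^2$ norm of $a$ on this set is at most $\mathcal R$. By \eqref{eq:q},
\[
\int_\Sigma q\,a^2\geq q_0\|a\|_\Sigma^2-2\mathcal R^2 .
\]
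Fix $K$ with $CK^{-1}\leq q_0/4$. The last two inequalities give $\|a\|_\Sigma\leq C\mathcal R$. Then \eqref{eq:c2} gives $\|e^{s\psi_-+\vartheta}\chi v\|_Q\leq Cs\mathcal R$.

Let $\omega_1\Subset\Omega$ be a ball so close to $x_0$ that $\theta_1=0$ and $\psi_-\geq-c_1/2$ on it. On $J\times\omega_1$ we have $\chi=1$ and $\vartheta=0$. Thus $\|v\|_{L^2(J\times\omega_1)}\leq Cs\,e^{c_1s/2}\mathcal R$, which proves the lemma with $c=c_1/4$.
\end{proof}

\begin{theorem}[Observability of the pair]\label{thm:pair}
There is $C$, depending only on $\Omega,\omega,\beta_\pm,b_+,\gamma,q_0$, such that for every $T>0$, under \eqref{eq:q}, every solution of \eqref{eq:pair} satisfies
\[
\|W(T)\|+\|V(T)\|\leq Ce^{C/T}\|w\|_{L^2((0,T)\times\omega)} .
\]
\end{theorem}

\begin{proof}
\emph{Step 1: one time interval.} We claim that there is $C_*\geq1$ such that
\begin{equation}\label{eq:step}
\mathcal Z(\ell)\leq e^{C_*r}\mathcal O+e^{-r}\mathcal Z(0),\qquad\mathcal O:=\|w\|_{L^2((0,\ell)\times\omega)},
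\end{equation}
whenever $0<\ell\leq\min(1,T)$ and $r\geq C_*/\ell$.

Let $\mu\geq1$ be a large constant. Apply Lemma~\ref{lem:one} to $V$ on the interval $J$, with $\omega'=\omega_1$ and $s=2\mu r$. Then apply Lemma~\ref{lem:cross} with $s=2\mu^2r$. If $c\mu\geq C+1$, we get
\begin{align*}
\|V(5\ell/8)\|&\leq e^{2C\mu r}\bigl(e^{2C\mu^2r}\mathcal O+Ce^{-2c\mu^2r}\mathcal Z(0)\bigr)+Ce^{-2\mu r}\mathcal Z(0)\\
&\leq e^{4C\mu^2r}\mathcal O+2Ce^{-2\mu r}\mathcal Z(0).
\end{align*}
Now apply Lemma~\ref{lem:one} to $W$ on $(5\ell/8,\ell)$, with $\omega'=\omega$, $g=qv$ and $s=2r$. Using \eqref{eq:energy} for $V$, we find
\[
\mathcal Z(\ell)\leq Ce^{2Cr}\bigl(\mathcal O+\|V(5\ell/8)\|\bigr)+Ce^{-2r}\mathcal Z(0).
\]
The constants $c,C$ here do not depend on $\mu$. If also $\mu\geq C+1$, the total coefficient of $\mathcal Z(0)$ is $O(e^{-2r})$. So \eqref{eq:step} holds for large $C_*$.

\emph{Step 2: iteration.} We may assume $T\leq1$, since otherwise we work on $(T-1,T)$. Set
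\[
\varrho=\frac{C_*+2}{C_*+1},\qquad t_j=\varrho^{-j}T,\qquad r_j=\frac{C_*}{t_j-t_{j+1}}=\varrho^jr_0\qquad(j\geq0).
\]
Apply \eqref{eq:step} on $(t_{j+1},t_j)$ with $r=r_j$, and multiply by $e^{-(C_*+1)r_j}$. Since $(C_*+2)r_j=(C_*+1)r_{j+1}$,
\[
e^{-(C_*+1)r_j}\mathcal Z(t_j)-e^{-(C_*+1)r_{j+1}}\mathcal Z(t_{j+1})\leq e^{-r_j}\|w\|_{L^2((0,T)\times\omega)} .
\]
Sum over $j\geq0$. The function $\mathcal Z$ is bounded, $r_j\geq\varrho^j$, and $r_0=C_*(C_*+2)/T$. The theorem follows.
\end{proof}

\subsection{Stability with an unknown capacity}

\begin{theorem}[Stability]\label{thm:main}
Let $\mathcal P$ be a finite-dimensional space of piecewise continuous functions on $\Gamma$. There is $C$, depending only on $\Omega,\omega,\beta_\pm,\mathcal P$, with the following property. Let $T_0>0$, let $F\in\HH$ be independent of time, and let $\beta_1,\beta_2\in\mathcal B$ with $\beta_1-\beta_2\in\mathcal P$. For $i=1,2$, let $U_i$ be any solution of \eqref{eq:state} with source $F$ and capacity $\beta_i$, and let $h_i$ be its observation. Then
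\[
\|U_1(T_0)-U_2(T_0)\|+\|\beta_1-\beta_2\|_{L^\infty(\Gamma)}\,\|\partial_tU_2(T_0)\|
\leq Ce^{C/T_0}\,\|h_1-h_2\|_{L^2((0,T_0)\times\omega)} .
\]
In particular, $h_1=h_2$ implies $U_1(T_0)=U_2(T_0)$. It also implies $\beta_1=\beta_2$ unless $U_2$ is stationary.
\end{theorem}

\begin{proof}
Let $\delta=\|\beta_1-\beta_2\|_{L^\infty}$. Put $q=(\beta_2-\beta_1)/\delta$ if $\delta>0$, and $q=1$ otherwise. Define
\[
W:=U_1-U_2,\qquad V:=\delta\,\partial_tU_2 .
\]
Since $F$ does not depend on time, $V$ is for $t>0$ a source-free solution with capacity $\beta_2$. Moreover $Pw=0$, and
\[
B_{\beta_1}w=B_{\beta_2}u_2-B_{\beta_1}u_2=(\beta_2-\beta_1)\,\partial_tp_2=q\,v\qquad\text{on the surface.}
\]
So $(W,V)$ solves \eqref{eq:pair} on $(T_0/2,T_0)$ with $b_1=b_2=0$. The same is true with $(q,V)$ replaced by $(-q,-V)$.

Let $q_*$ belong to the unit sphere of $\mathcal P$ for the $L^\infty$ norm. By piecewise continuity there are a sign, a nonempty open set $\gamma$ and $q_0>0$ such that $\pm q_*\geq2q_0$ a.e.\ on $\gamma$. Then $\pm q\geq q_0$ a.e.\ on $\gamma$ whenever $\|q-q_*\|_{L^\infty}<q_0$. The sphere is compact, so finitely many pairs $(\gamma,q_0)$ cover all cases. We add the pair $(\Gamma,1)$ for $\delta=0$. Theorem~\ref{thm:pair} on $(T_0/2,T_0)$ now gives the inequality.

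Finally, $e^{-tA_{\beta_2}}$ is injective. Hence $\partial_tU_2(T_0)=0$ forces $\partial_tU_2\equiv0$.
\end{proof}

The exception is necessary, since a stationary solution solves \eqref{eq:state} for every $\beta$. The estimate of the final state does not deteriorate near such solutions, although that of $\beta$ does.

\begin{remark}
An unknown surface absorption can be included. Let $F=0$, and let $u_i$ satisfy $(B_{\beta_i}+b_i)u_i=0$ with constants $\beta_i\in[\beta_-,\beta_+]$ and $|b_i|\leq b_+$. Take $q=1$ and $V=(\beta_2-\beta_1)\partial_tU_2+(b_2-b_1)U_2$. Theorem~\ref{thm:pair} then bounds $\|U_1(T_0)-U_2(T_0)\|+\|V(T_0)\|$ by $Ce^{C/T_0}\|h_1-h_2\|_{L^2}$.
\end{remark}

When $F$ depends on time, $\partial_tU_2$ is no longer source-free. We say that $F$ \emph{allows a resting surface} if there is $U^0=(u^0,p^0)$, belonging to $\EE(t,T_0)$ for all $t>0$, which satisfies \eqref{eq:state} and $\partial_tp^0=0$. This property does not depend on $\beta$.

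\begin{theorem}[Time-dependent sources]\label{thm:source}
Let $\mathcal P$ be as in Theorem~\ref{thm:main}, and assume that its nonzero elements are nonzero almost everywhere, as is the case for constants. Fix $T_0>0$ and $F\in L^2(0,T_0;\HH)$. There is $C_F$, depending only on $\Omega,\omega,\beta_\pm,\mathcal P,T_0,F$, such that
\begin{equation}\label{eq:s1}
\|U_1(T_0)-U_2(T_0)\|\leq C_F\|h_1-h_2\|_{L^2((0,T_0)\times\omega)}
\end{equation}
for all solutions $U_1,U_2$ with source $F$ and capacities $\beta_1,\beta_2\in\mathcal B\cap\mathcal P$. If $F$ does not allow a resting surface, then also
\begin{equation}\label{eq:s2}
\|\beta_1-\beta_2\|_{L^\infty(\Gamma)}\leq C_F\|h_1-h_2\|_{L^2((0,T_0)\times\omega)} .
\end{equation}
\end{theorem}

\begin{proof}
If $F$ allows a resting surface, then $U_i-U^0$ is a source-free solution with capacity $\beta_i$ on $(T_0/2,T_0)$. Theorem~\ref{thm:main} gives \eqref{eq:s1}.

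Assume that it does not, and let $\delta=\|\beta_1-\beta_2\|_{L^\infty}$. Write $U_i=U_i^F+U_i^{\rm hom}$, where $U_i^F$ has source $F$ and zero initial datum. By \eqref{eq:maxreg} and the energy inequality, $\|U_i^F\|_{\EE(0,T_0)}\leq C_F$. The difference $U_1^F-U_2^F$ has zero initial datum, and its only source is $(\beta_2-\beta_1)\partial_tp_2^F$ on the surface. Hence $\sup_t\|U_1^F-U_2^F\|\leq C_F\delta$. Applying Theorem~\ref{thm:main} to the $U_i^{\rm hom}$ on $(0,t)$, we get
\begin{equation}\label{eq:s3}
\|U_1(t)-U_2(t)\|+\delta\|\partial_tU_2^{\rm hom}(t)\|\leq C_Fe^{C/t}\bigl(\|h_1-h_2\|_{L^2}+\delta\bigr),\qquad0<t\leq T_0 .
\end{equation}
Thus \eqref{eq:s1} follows from \eqref{eq:s2}.

Suppose that \eqref{eq:s2} fails. Then there are pairs of solutions $U_1^j,U_2^j$ with $\delta_j>0$ and $\|h_1^j-h_2^j\|_{L^2}/\delta_j\to0$. Subtracting the same constant from both solutions, we may assume that the conserved quantity $(U_2^{j,\rm hom},\mathbf 1)_{\beta_2^j}$ is zero. By \eqref{eq:s3} and \eqref{eq:poincare}, $U_2^j$ is bounded in $\EE(t,T_0)$ for every $t>0$.

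Let $W^j=(U_1^j-U_2^j)/\delta_j$ and $q_j=(\beta_2^j-\beta_1^j)/\delta_j$. Then
\[
Pw^j=0,\qquad B_{\beta_1^j}w^j=q_j\,\partial_tp_2^j .
\]
By \eqref{eq:s3}, $W^j$ is bounded in $L^\infty(t,T_0;\HH)$ for every $t>0$. By \eqref{eq:maxreg} and a cut-off in time, it is bounded in each $\EE(t,T_0)$.

Along a subsequence, $\beta_1^j$, $\beta_2^j$ and $q_j$ converge in $\mathcal P$, and the limit $q$ of $q_j$ is nonzero. Also $U_2^j\rightharpoonup U=(u,p)$ and $W^j\rightharpoonup W$ in each $\EE(t,T_0)$. The equations pass to the limit. The function $w$ is caloric, hence analytic in $x$, and it vanishes on $(0,T_0)\times\omega$. So $W=0$, and therefore $q\,\partial_tp=0$. As $q\neq0$ almost everywhere, $\partial_tp=0$. Thus $F$ allows a resting surface, a contradiction.
\end{proof}

\subsection{Tikhonov-penalized reconstruction}

Let $U$ be the true solution, with capacity $\beta\in\mathcal B\cap\mathcal P$. Let $h^\sigma$ be a measurement with $\|h^\sigma-h\|_{L^2}\leq\sigma$, where $\sigma>0$. Denote by $U[\beta',Z]$ the solution with source $F$, capacity $\beta'$ and initial datum $Z$. For $\alpha\geq0$ set
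\[
J_\alpha(\beta',Z):=\|u[\beta',Z]-h^\sigma\|^2_{L^2((0,T_0)\times\omega)}+\alpha\|Z\|_{\beta'}^2,
\qquad\beta'\in\mathcal B\cap\mathcal P,\quad Z\in\HH .
\]
For fixed $\beta'$ and $\alpha>0$, minimizing in $Z$ amounts to inverting $\alpha\,\mathrm{Id}+\mathcal C$, where $\mathcal C$ is the Gramian. This is the penalized scheme of \cite{RG}. We add a finite-dimensional search over $\beta'$.

\begin{corollary}\label{cor:pen}
Let $\mathcal P$ and $F$ be as in Theorem~\ref{thm:main}. Suppose that $J_\alpha(\hat\beta,\hat Z)\leq\inf J_\alpha+\sigma^2$, and put $\hat U=U[\hat\beta,\hat Z]$. Then
\[
\|\hat U(T_0)-U(T_0)\|+\|\hat\beta-\beta\|_{L^\infty(\Gamma)}\|\partial_tU(T_0)\|
\leq Ce^{C/T_0}\bigl(\sigma+\alpha^{1/2}\|U(0)\|\bigr).
\]
Under the assumptions of Theorem~\ref{thm:source} instead, the first term is at most $C_F(\sigma+\alpha^{1/2}\|U(0)\|)$.
\end{corollary}

\begin{proof}
Comparison with $(\beta,U(0))$ gives $J_\alpha(\hat\beta,\hat Z)\leq2\sigma^2+\alpha\|U(0)\|_\beta^2$. So the observations of $\hat U$ and $U$ differ by at most $3\sigma+\alpha^{1/2}\|U(0)\|_\beta$. Apply Theorem~\ref{thm:main} or Theorem~\ref{thm:source} with $U_1=\hat U$ and $U_2=U$.
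\end{proof}

\section{Linear formulas and the limits of the reconstruction}

Throughout this section $F=0$.

\subsection{One control for two capacities}

The reconstruction formula of \cite{RG} uses null controls of the backward system
\begin{equation}\label{eq:adjoint}
\begin{cases}
-\partial_t\xi-\Delta\xi=-g\mathbf 1_\omega & \text{in }(0,T_0)\times\Omega,\\
-\beta\,\partial_t\pi+\partial_n\xi-\Delta_\Gamma\pi=0,\qquad\xi|_\Gamma=\pi & \text{on }(0,T_0)\times\Gamma,\\
(\xi,\pi)(T_0)=\Phi .
\end{cases}
\end{equation}
Write $\Xi=(\xi,\pi)$. Every source-free solution $U$ with the same capacity satisfies
\begin{equation}\label{eq:dual}
(U(T_0),\Phi)_\beta-(U(0),\Xi(0))_\beta=\int_0^{T_0}\!\!\int_\omega h\,g\,dx\,dt .
\end{equation}

\begin{proposition}[Simultaneous null controllability]\label{prop:simult}
Let $\mathcal P$ be as in Theorem~\ref{thm:main}, let $\beta_1,\beta_2\in\mathcal B$ with $0\neq\beta_1-\beta_2\in\mathcal P$, and let $T_0>0$ and $\Phi_1,\Phi_2\in\HH$. There is one control $g\in L^2((0,T_0)\times\omega)$ for which the solutions of \eqref{eq:adjoint} with data $(\beta_1,\Phi_1)$ and $(\beta_2,\Phi_2)$ both vanish at $t=0$ if and only if
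\[
(\Phi_1,\mathbf 1)_{\beta_1}=(\Phi_2,\mathbf 1)_{\beta_2}.
\]
In that case one can take $\|g\|_{L^2}\leq Ce^{C/T_0}\|\beta_1-\beta_2\|_{L^\infty}^{-1}(\|\Phi_1\|+\|\Phi_2\|)$, with $C=C(\Omega,\omega,\beta_\pm,\mathcal P)$.
\end{proposition}

\begin{proof}
By \eqref{eq:dual}, $g$ has the required property exactly when
\begin{equation}\label{eq:two}
(U_1(T_0),\Phi_1)_{\beta_1}-(U_2(T_0),\Phi_2)_{\beta_2}=\int_0^{T_0}\!\!\int_\omega(h_1-h_2)\,g\,dx\,dt
\end{equation}
for all source-free solutions $U_i$ with capacity $\beta_i$. Taking $U_1=U_2=\mathbf 1$ shows that the condition is necessary.

Conversely, under the condition, the left-hand side of \eqref{eq:two} is unchanged when the same constant is subtracted from $U_1$ and $U_2$. So we may assume $(U_2(T_0),\mathbf 1)_{\beta_2}=0$. Then $\|U_2(T_0)\|\leq C\|\partial_tU_2(T_0)\|$ by \eqref{eq:poincare}, and Theorem~\ref{thm:main} gives
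\[
\|U_1(T_0)\|+\|U_2(T_0)\|\leq Ce^{C/T_0}\|\beta_1-\beta_2\|_{L^\infty}^{-1}\|h_1-h_2\|_{L^2}.
\]
The left-hand side of \eqref{eq:two} is thus a bounded linear functional of $h_1-h_2$. The Riesz theorem provides $g$ with the stated bound.
\end{proof}

\subsection{No linear formula for infinitely many capacities}

By Theorem~\ref{thm:main}, the map $h\mapsto U(T_0)$ is well defined and Lipschitz on the set of all observations produced by constant capacities in $[\beta_-,\beta_+]$. It is linear for each fixed capacity. We show that it has no bounded linear extension.

\begin{proposition}\label{prop:nolinear}
Let $\omega\Subset\Omega$, and let $\mathcal S\subset[\beta_-,\beta_+]$ be an infinite set of constants. There is no bounded linear operator $R:L^2((0,T_0)\times\omega)\to L^2(\Omega)$ such that $Rh=u(T_0)$ for all source-free solutions with capacity in $\mathcal S$.
\end{proposition}

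\begin{proof}
Suppose that $R$ exists. Let $u_0$ be a harmonic polynomial, and set $U_0=(u_0,u_0|_\Gamma)$ and $g_0=\Delta_\Gamma u_0-\partial_nu_0$. For a constant $\beta>0$, let $U_\beta$ be the source-free solution starting from $U_0$.

The map $\mathcal T_\beta:u\mapsto(Pu,B_\beta u)$ is an isomorphism from $\{U\in\EE(0,T_0):U(0)=0\}$ onto $L^2(0,T_0;\HH)$, and it is affine in $\beta$. Hence $U_\beta=U_0+\mathcal T_\beta^{-1}(0,g_0)$ is a real-analytic function of $\beta\in(0,\infty)$ with values in $\EE(0,T_0)$. The set $\mathcal S$ has an accumulation point in $(0,\infty)$. So the identity $R(u_\beta|_{(0,T_0)\times\omega})=u_\beta(T_0)$ extends to all $\beta>0$.

Duhamel's formula gives
\[
\|U_\beta(t)-U_0\|_\beta\leq t\,\|(0,g_0/\beta)\|_\beta=t\,\beta^{-1/2}\|g_0\|_{L^2(\Gamma)} .
\]
Letting $\beta\to\infty$, we find that $R$ maps the time-independent function $u_0|_\omega$ to $u_0$. Therefore $\|u_0\|_{L^2(\Omega)}\leq T_0^{1/2}\|R\|\,\|u_0\|_{L^2(\omega)}$ for all harmonic polynomials. This is impossible, because they form an infinite-dimensional space on which the restriction $L^2(\Omega)\to L^2(\omega)$ is compact.
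\end{proof}

\subsection{Infinite-dimensional families of capacities}

The following example, of Hadamard type, shows that bounds on derivatives of $\beta$ cannot replace finite dimensionality.

\begin{proposition}\label{prop:disk}
Let $\Omega$ be the unit disk of $\R^2$, let $\omega\Subset\Omega$, and let $\beta_*\in(\beta_-,\beta_+)$ be a constant. There are capacities $\beta_j\to\beta_*$ in $C^\infty(\Gamma)$, and source-free solutions $U_j,U_*$ with capacities $\beta_j,\beta_*$ and initial data bounded in $\HH$, such that
\[
\frac{\|U_j(T_0)-U_*(T_0)\|}{\|h_j-h_*\|_{L^2((0,T_0)\times\omega)}^{\kappa}}\longrightarrow\infty
\qquad\text{for every }\kappa\in(0,1].
\]
\end{proposition}

\begin{proof}
Use polar coordinates $(r,\theta)$, and let $\mathrm J_j$ be the Bessel functions. Between the first zero of $\mathrm J_0$ and the first positive zero of $\mathrm J_0'$, the function $\mathrm J_0'(\mu)/(\mu\mathrm J_0(\mu))$ takes every positive value. Choose $\mu$ where it equals $\beta_*$. Then $\mathrm J_0(\mu)\neq0$, and $u_*=e^{-\mu^2t}\mathrm J_0(\mu r)$ is a solution with capacity $\beta_*$.

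The power series of $\mathrm J_j$ shows that $\mathrm J_j(\mu r)/\mathrm J_j(\mu)=r^jg_j(r)$ for large $j$, with $g_j(1)=1$ and $g_j\to1$ in $C^1([0,1])$. Put
\[
\varphi_j=\mathrm J_0(\mu r)+e^{-\sqrt j}\,r^jg_j(r)\cos j\theta,\qquad u_j=e^{-\mu^2t}\varphi_j .
\]
Then $Pu_j=0$, and $B_{\beta_j}u_j=0$ for
\[
\beta_j:=\frac{\partial_r\varphi_j-\partial_\theta^2\varphi_j}{\mu^2\varphi_j}\Big|_{r=1}
=\frac{\mu^2\beta_*\mathrm J_0(\mu)+e^{-\sqrt j}\,\bigl(j^2+j+g_j'(1)\bigr)\cos j\theta}{\mu^2\bigl(\mathrm J_0(\mu)+e^{-\sqrt j}\cos j\theta\bigr)} .
\]
These capacities tend to $\beta_*$ in $C^\infty(\Gamma)$. The surface components give $\|U_j(T_0)-U_*(T_0)\|\geq e^{-\mu^2T_0}e^{-\sqrt j}$. If $\omega\subset\{r<r_0\}$ with $r_0<1$, then $0<\|h_j-h_*\|_{L^2}\leq Cr_0^j$. The claim follows.
\end{proof}

\section{Extension to the semilinear case}\label{sec:semi}

We now replace the surface equation in \eqref{eq:state} by
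\begin{equation}\label{eq:semi}
\beta\,\partial_tp+\partial_nu-\Delta_\Gamma p=\mathcal N(p)+f_\Gamma\qquad\text{on }(0,T_0)\times\Gamma,
\end{equation}
with a known reaction $\mathcal N\in C^1(\R)$. The Allen--Cahn term $\mathcal N(p)=p-p^3$ of \cite{RG} is an example. As in that paper, we assume a bound on the surface state.

\begin{theorem}\label{thm:semi}
Let $\mathcal P$, $F$, $\beta_1$, $\beta_2$ be as in Theorem~\ref{thm:main}, and let $M>0$. Let $U_1,U_2$ solve \eqref{eq:state} with the surface equation \eqref{eq:semi} and capacities $\beta_1,\beta_2$. Assume $|p_1|,|p_2|\leq M$ almost everywhere. Then \eqref{eq:main} holds, with $C$ depending only on $\Omega,\omega,\beta_\pm,\mathcal P$ and $\max_{[-M,M]}|\mathcal N'|$.
\end{theorem}

\begin{proof}
The function $U_2$ solves $\partial_tU_2+A_{\beta_2}U_2=G$, where $G=(f,\beta_2^{-1}(f_\Gamma+\mathcal N(p_2)))$ belongs to $L^2(0,T_0;\HH)$. Let $t_0=T_0/4$. Then $U_2\in\EE(t_0,T_0)$. By the chain rule, $G\in H^1(t_0,T_0;\HH)$ and $\partial_tG=(0,\beta_2^{-1}\mathcal N'(p_2)\partial_tp_2)$. Differentiating Duhamel's formula gives, for $t>t_0$,
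\[
\partial_tU_2(t)=-A_{\beta_2}e^{-(t-t_0)A_{\beta_2}}U_2(t_0)+e^{-(t-t_0)A_{\beta_2}}G(t_0)+\int_{t_0}^te^{-(t-r)A_{\beta_2}}\partial_tG(r)\,dr .
\]
So $\partial_tU_2$ is a mild solution on $[T_0/2,T_0]$ with source $\partial_tG$.

Define $q,W,V$ as in the proof of Theorem~\ref{thm:main}. They solve \eqref{eq:pair} on $(T_0/2,T_0)$ with
\[
b_1=-\int_0^1\mathcal N'\bigl(p_2+r(p_1-p_2)\bigr)\,dr,\qquad b_2=-\mathcal N'(p_2).
\]
Both potentials are bounded by $b_+=\max_{[-M,M]}|\mathcal N'|$. We conclude by Theorem~\ref{thm:pair} and the same finite covering of the unit sphere of $\mathcal P$.
\end{proof}

\section{Conclusions and outlook}

For time-independent sources and capacities in a finite-dimensional space of piecewise continuous functions, not knowing $\beta$ does not change the form of the stability estimate for the final state. It remains linear in the observation, with constant $Ce^{C/T_0}$ and no bound on the initial datum. What is lost, for sensors away from the boundary, is the linearity of the reconstruction. A search over $\beta$ added to the penalized scheme takes the place of the linear formula.

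We have not settled the following questions.
\begin{itemize}
\item \emph{Three or more capacities.} Proposition~\ref{prop:simult} treats two systems, and Proposition~\ref{prop:nolinear} rules out a common linear formula for infinitely many. In a chain of three equations, the argument of Lemma~\ref{lem:cross} does not control the normal derivative of the middle component.
\item \emph{Unknown surface conductivity.} An unknown factor in front of $\Delta_\Gamma$ produces the model error $\Delta_\Gamma p_2$. On a general domain this is not the trace of a source-free solution, so our reduction to \eqref{eq:pair} does not apply.
\item \emph{Dependence on $\mathcal P$.} We have not estimated the growth of the constant with $\dim\mathcal P$, nor treated spaces of merely measurable functions.
\item \emph{Computation.} The functional $J_\alpha$ need not be convex in the capacity. Corollary~\ref{cor:pen} concerns its approximate global minimizers, and we have not analyzed an algorithm for finding them.
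\end{itemize}

\begin{thebibliography}{99}

\bibitem{ACM} E.~M. Ait Ben Hassi, S.~E. Chorfi and L.~Maniar, An inverse problem of radiative potentials and initial temperatures in parabolic equations with dynamic boundary conditions, arXiv:2103.15116.

\bibitem{AKBGT} F.~Ammar Khodja, A.~Benabdallah, M.~Gonz\'alez-Burgos and L.~de Teresa, New phenomena for the null controllability of parabolic systems: minimal time and geometrical dependence, \emph{J. Math. Anal. Appl.} 444 (2016), 1071--1113.

\bibitem{Bourgeois} L.~Bourgeois, A remark on Lipschitz stability for inverse problems, \emph{C. R. Math. Acad. Sci. Paris} 351 (2013), 187--190.

\bibitem{BO} E.~Burman and L.~Oksanen, Data assimilation for the heat equation using stabilized finite element methods, \emph{Numer. Math.} 139 (2018), 505--528.

\bibitem{BM} N.~Burq and I.~Moyano, Simultaneous control for the heat equation with Dirichlet and Neumann boundary conditions, arXiv:2302.06161.

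\bibitem{Coron} J.-M. Coron, \emph{Control and Nonlinearity}, Math. Surveys Monogr. 136, Amer. Math. Soc., 2007.

\bibitem{FI} A.~V. Fursikov and O.~Yu. Imanuvilov, \emph{Controllability of Evolution Equations}, Lecture Notes Series 34, Seoul National University, 1996.

\bibitem{GOP} G.~C. Garc\'ia, A.~Osses and J.-P. Puel, A null controllability data assimilation methodology applied to a large scale ocean circulation model, \emph{ESAIM Math. Model. Numer. Anal.} 45 (2011), 361--386.

\bibitem{IY} O.~Yu. Imanuvilov and M.~Yamamoto, Lipschitz stability in inverse parabolic problems by the Carleman estimate, \emph{Inverse Problems} 14 (1998), 1229--1245.

\bibitem{KT} H.~Koch and D.~Tataru, Carleman estimates and unique continuation for second-order elliptic equations with nonsmooth coefficients, \emph{Comm. Pure Appl. Math.} 54 (2001), 339--360.

\bibitem{LR} G.~Lebeau and L.~Robbiano, Contr\^ole exact de l'\'equation de la chaleur, \emph{Comm. Partial Differential Equations} 20 (1995), 335--356.

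\bibitem{LRR} J.~Le Rousseau and L.~Robbiano, Local and global Carleman estimates for parabolic operators with coefficients with jumps at interfaces, \emph{Invent. Math.} 183 (2011), 245--336.

\bibitem{MMS} L.~Maniar, M.~Meyries and R.~Schnaubelt, Null controllability for parabolic equations with dynamic boundary conditions, \emph{Evol. Equ. Control Theory} 6 (2017), 381--407. Statement numbers refer to arXiv:1311.0761.

\bibitem{Miller} L.~Miller, A direct Lebeau--Robbiano strategy for the observability of heat-like semigroups, \emph{Discrete Contin. Dyn. Syst. Ser. B} 14 (2010), 1465--1485.

\bibitem{Puel} J.-P. Puel, A nonstandard approach to a data assimilation problem and Tychonov regularization revisited, \emph{SIAM J. Control Optim.} 48 (2009), 1089--1111.

\bibitem{RG} J.~Ram\'irez-Ganga, A null controllability data assimilation for the bulk--surface heat equation with dynamic boundary conditions, arXiv:2606.07942.

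\bibitem{passive} \emph{Recovery of the initial state and coefficients from a single passive heat trace}, preprint, arXiv:2612.40573.

\bibitem{Sincich} E.~Sincich, Lipschitz stability for the inverse Robin problem, \emph{Inverse Problems} 23 (2007), 1311--1326.

\bibitem{SM} T.~Suzuki and R.~Murayama, A uniqueness theorem in an identification problem for coefficients of parabolic equations, \emph{Proc. Japan Acad. Ser. A Math. Sci.} 56 (1980), 259--263.

\bibitem{deT} L.~de Teresa, Insensitizing controls for a semilinear heat equation, \emph{Comm. Partial Differential Equations} 25 (2000), 39--72.

\end{thebibliography}

\end{document}
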